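\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Disp}{\mathrm{Disp}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\Root}{\mathrm{Root}}
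\newcommand{\Obf}{\mathsf{Obf}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\wtO}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Sample Complexity of Multicalibration\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration requires a predictor to be calibrated on every group in a
given class.  For a class of large VC dimension $d$, error $\eps$ can be
reached from $\wtO(\eps^{-3}+d\eps^{-2})$ samples in exponential time, while
an efficient learner confined to an empirical risk minimization (ERM) oracle
needs $\widetilde\Theta(d\eps^{-3})$.  The oracle bound says nothing about
algorithms that can inspect the class.  We show that such algorithms obey a
third rate.  For every class whose ERM problem is solved by a dynamic
program, that is, by a $(\max,+)$ circuit, we give a polynomial-time learner
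that uses $\wtO(\eps^{-3}+d\eps^{-5/2})$ samples.  Under the bipartite
planted clique conjecture this is optimal up to logarithmic factors, already
for two-level decision trees, whose ERM takes linear time.  Multicalibration
thus has a computational--statistical gap on a natural class for which
agnostic learning has none.  Some structure in the ERM algorithm is needed
to beat the oracle rate: under learning with errors, a polynomial-time
learner that is handed the code of a general Monte Carlo ERM circuit still
needs $d\eps^{-3+o(1)}$ samples.
\end{abstract}

\section{Introduction}

Suppose that a lender with $k$ branches records $m$ binary attributes of
each applicant and predicts the probability of default.  The applicants who
are treated unfairly may be marked by a different attribute in each branch.
A regulator may therefore pick one attribute per branch, pool the applicants
so selected, and check whether the predictions are calibrated on the pool.
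The possible pools form a class of two-level decision trees,
\begin{equation}\label{eq:trees}
  \cH_{k,m}=\bigl\{(i,w)\mapsto w_{a(i)}\ :\ a\in[m]^k\bigr\}
  \qquad\text{on }\cX=[k]\times\{-1,+1\}^m .
\end{equation}
This class has $m^k$ members and VC dimension $k\lfloor\log_2m\rfloor$.  It
is very easy to search, since weighted empirical risk minimization (ERM)
just takes the best attribute in each branch.

The lender needs a predictor that is multicalibrated \citep{hkrr}.  Let
$\cH\subseteq\{-1,+1\}^{\cX}$ be a class of \emph{auditors} of VC dimension
$d$, let $(X,Y)\in\cX\times[0,1]$ be a random example, and let $V$ be the
value that a predictor $Q$ reports at $X$.  The \emph{multicalibration
error} of $Q$ is
\begin{equation}\label{eq:mc}
  \MC(Q)=\sup_{h\in\cH}\sum_v\bigl|\E[h(X)\,\one\{V=v\}\,(Y-v)]\bigr|.
\end{equation}
Two rates are known for reaching error $\eps$.  By enumerating the class,
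\citet{nr} need $\wtO(\eps^{-3}+d\eps^{-2})$ samples.  With polynomially
many calls to an ERM oracle, \citet{oko} needs $\wtO(d\eps^{-3})$, and shows
that this is optimal for $d\gtrsim1/\eps$ among learners that see the class
only through the oracle.  His hard classes contain secret auditors, which a
description of the class would give away, and he leaves open whether the
first rate is efficiently attainable for explicit classes.  Our lender, of
course, knows the class.  This raises three questions.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{Does polynomial running time cost samples when the class is
  explicit and its ERM is easy?}
\item \emph{Can a learner beat the oracle rate by looking inside the ERM
  algorithm, and by how much?}
\item \emph{Is the code of the ERM algorithm enough for this, or does its
  structure matter?}
\end{enumerate}

\subsection{Main results}

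We say that a \emph{dynamic program} with $M$ gates computes $\cH$ if the
class is built from single functions by unions and pointwise sums, using $M$
gates in all (Definition~\ref{def:dp}).  Reading each union as a maximum
then solves weighted ERM.  Programs of polynomial size exist for
$\cH_{k,m}$, for decision trees of constant depth with multiway splits on
categorical attributes, for the prunings of a given tree, and for unions of
intervals on a grid.  The notations $\wtO$, $\widetilde\Omega$, and
$\widetilde\Theta$ suppress powers of $\log(Md/(\eps\delta))$.  A learner
must work for every distribution, and in lower bounds it need only succeed
with probability $2/3$.

\begin{theorem}[Multicalibration in polynomial time]\label{thm:main}
\mbox{}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Upper bound.}  Given a dynamic program with $M$ gates for a
  class of VC dimension at most $d$, one can learn a randomized predictor
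  with multicalibration error at most $\eps$, with probability at least
  $1-\delta$, from
  \[
    \wtO\bigl(\eps^{-3}+d\,\eps^{-5/2}\bigr)
  \]
  samples in time $\mathrm{poly}(M,d,1/\eps,\log(1/\delta))$.  When the
  inputs have a computable total order, the predictor can be made
  deterministic.
\item \emph{Lower bound.}  Assume the bipartite planted clique conjecture
  (Assumption~\ref{ass:bpc}).  Fix $c>0$, let $k=\lceil\eps^{-c}\rceil$ and
  $m=k^2+\lceil1/\eps\rceil$, and let $d$ be the VC dimension of
  $\cH_{k,m}$.  No polynomial-time learner achieves error $\eps$ for
  $\cH_{k,m}$, for all small $\eps$, from
  $d\,\eps^{-5/2}/\log^{14}(1/\eps)$ samples.
\end{enumerate}
\end{theorem}

The $\widetilde\Omega(\eps^{-3})$ lower bound of \citet{clnr} uses
polylogarithmically many binary groups, which can be encoded as attributes.
Under the conjecture, the polynomial-time sample complexity of $\cH_{k,m}$
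is therefore $\widetilde\Theta(\eps^{-3}+d\eps^{-5/2})$.  At
$d\approx\eps^{-2}$, for instance, the rates for unlimited computation,
polynomial time, and oracle access are $\eps^{-4}$, $\eps^{-9/2}$, and
$\eps^{-5}$.  Part~(b) gives a conditional negative answer to the question
of \citet{oko}, and it allows any predictor that can be evaluated
efficiently.

Part~(a) uses the form of the ERM algorithm.  Our second theorem shows that
access to its code is not enough.  A \emph{Monte Carlo ERM circuit} is a
random circuit, drawn once, that answers each ERM query correctly except
with negligible probability (Definition~\ref{def:circuit}).

\begin{theorem}[General ERM circuits]\label{thm:lwe}
Assume that learning with errors (LWE) is hard.  Fix $c>1$ and $\gamma>0$,
and let $d=\lceil\eps^{-c}\rceil$.  There is a family of classes of VC
dimension at most $d$, each with a Monte Carlo ERM circuit of size
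$\mathrm{poly}(1/\eps)$, with the following property.  No polynomial-time
learner that receives the circuit and $d\eps^{-3+\gamma}$ samples achieves
error $\eps$ for every class in the family, for all small $\eps$.
\end{theorem}

The algorithm of \citet{oko} can use such a circuit as its oracle, so the
exponent $3$ is tight in this model.

\subsection{Related work}

\paragraph{Sample complexity.}
\citet{clnr} established the rate $\widetilde\Theta(\eps^{-3})$ for classes
of polynomial size, and \citet{nr} obtained additive dependence on the
dimension together with a deterministic output.  Both algorithms take time
polynomial in the number of auditors, which for $\cH_{k,m}$ is exponential
in $k$.  The closest work is \citet{oko}.  We use its root rule and its
analysis of the rounding of \citet{nr}.  Both of our lower bounds follow its
idea of an auditor hidden by one unknown sign per block of inputs, and
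Theorem~\ref{thm:lwe} is a computational version of its oracle construction.
That paper also proves that estimating the error of a given predictor is
NP-hard, which does not constrain learning.  Expanding thresholds in a small
family of auditors, as in Lemma~\ref{lem:blocks}(a), is a known step in
multicalibration lower bounds \citep{clnr,clnr2,lu}.

\paragraph{Defensive forecasting.}
Our forecaster prevents a set of bettors from making money, following
\citet{vts}.  Its weights are a variant of the second-order update of
\citet{cms}.  Kernel versions of defensive forecasting handle some
exponentially large classes efficiently \citep{dwork}, with bounds that
depend on a Hilbert norm and not on the VC dimension.

\paragraph{Computational--statistical gaps.}
Cryptographic gaps in sample complexity go back to \citet{dgr}, and
\citet{dls} found a gap for a natural class whose ERM is hard.  \citet{br}
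based a gap for sparse principal component analysis on planted clique.  Our
reduction passes through that problem, using the Gaussianization, cloning,
and rotation steps developed by \citet{mw}, \citet{bbh}, and \citet{bb}.  We
know of no earlier gap for multicalibration over an explicit class with
efficient ERM.

\subsection{Technical overview}

\paragraph{Obstacles.}
With $K\approx1/\eps$ prediction values, the error in~\eqref{eq:mc} is a
maximum over an auditor and $K$ signs.  A dynamic program optimizes over the
auditor when the signs are fixed.  It does not optimize over both, because
the signs couple all of its subproblems.

\paragraph{Our approach.}
We never search for a violated auditor.  The forecaster maintains a short
certificate that none exists.  The first step is structural: every auditor
of a dynamic program is a disjoint union of at most $4d$ sets, which we call
\emph{atoms}, from a list of size $O(M^2)$ (Lemma~\ref{lem:atoms}).  The
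vector of cumulative biases of an auditor is the sum of the bias vectors of
its atoms, so its squared length is a sum of inner products between atoms.
The increment of each such inner product, apart from a diagonal term, is
linear in the next outcome.  A bettor can therefore bet on it, and the
forecaster can keep it as small as it would be if the forecasts were the
truth.  After $T$ rounds, the inner products for one auditor add up to
$T+\wtO(dT/\sqrt K)$.  Passing from $\ell_2$ to $\ell_1$ gives average error
$\wtO(\sqrt{(K+d\sqrt K)/T})$, and this is the source of the exponent $5/2$.

\paragraph{The lower bounds.}
We divide the inputs into $J\approx1/\eps$ blocks with evenly spaced mean
outcomes.  In each branch, a hidden attribute shifts the mean by about
$\eps$, in a direction that depends on the block.  Without these shifts, a
multicalibrated predictor must stay near the block means.  With them, it
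must move away.  A learner thus detects the shifts.  With $n$ samples, each
pair of a branch and a block has signal-to-noise ratio about $n\eps^2/(kJ)$.
The directions are unknown, and detection is as hard as finding a planted
biclique until this ratio reaches $J^{-1/2}$, that is, until
$n\approx k\eps^{-5/2}$.

For Theorem~\ref{thm:lwe}, we hide a secret auditor in the ERM circuit by
lockable obfuscation.  If the secret auditor is the best answer to a query,
then a vector computed from the query correlates with it on every cell of a
random partition.  The signs of these correlations open the lock.

\subsection{Paper organization}

Section~\ref{sec:setting} fixes the models and assumptions.
Section~\ref{sec:upper} gives the algorithm, and Section~\ref{sec:lower}
gives the matching lower bound and completes the proof of
Theorem~\ref{thm:main}.  Section~\ref{sec:lwe} proves
Theorem~\ref{thm:lwe}, and Section~\ref{sec:discussion} lists open problems.
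Two lemmas are proved in the appendices.

\section{Setting and definitions}\label{sec:setting}

\paragraph{Notation and predictors.}
Logarithms are natural unless marked, $\fbox{}$\kern-2\fboxsep\kern-2\fboxrule
$[n]=\{1,\ldots,n\}$, and $f^\star(x)=\E[Y\mid X=x]$.  We identify sets with
their indicator functions and assume $d\ge1$.  A randomized predictor $Q$
has finitely many values, and its prediction $V\sim Q_X$ is independent of
$Y$ given $X$.  Choosing a sign for each value in~\eqref{eq:mc} gives
\begin{equation}\label{eq:signed}
  \MC(Q)=\sup_{h\in\cH}\ \sup_{\sigma:[0,1]\to[-1,1]}
  \E[h(X)\,\sigma(V)\,(Y-V)].
\end{equation}
A \emph{polynomial-time learner} runs in polynomial time and outputs a
program that samples from $Q_x$ in polynomial time.  In the upper bound we
count real arithmetic and evaluations of $\tanh$ at unit cost.

\subsection{Dynamic programs and ERM circuits}

\begin{definition}[Dynamic program]\label{def:dp}
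A \emph{dynamic program} is a directed acyclic graph of gates, all reachable
from an output gate, in which each gate $g$ computes a set $\cH_g$ of real
functions on $\cX$.  A leaf computes $\{\varphi\}$ for a function $\varphi$
that can be evaluated at unit cost.  Every other gate has two children
$g',g''$.  It is either a \emph{union gate}, computing
$\cH_{g'}\cup\cH_{g''}$, or a \emph{sum gate}, computing
$\{h'+h'':h'\in\cH_{g'},\,h''\in\cH_{g''}\}$.  The output gate computes
$\cH\subseteq\{-1,+1\}^{\cX}$.
\end{definition}

To find $\max_{h\in\cH}\sum_iu_ih(x_i)$, give each leaf the value
$\sum_iu_i\varphi(x_i)$, take maxima at union gates, and add at sum gates.
These $(\max,+)$ circuits are the usual model of pure dynamic programming
\citep{jukna}.  For $\cH_{k,m}$, take the leaves
$(i',w)\mapsto\one\{i'=i\}w_a$, form their union over $a$, and sum over $i$.

\begin{definition}[Monte Carlo ERM circuit]\label{def:circuit}
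Let $\cX$ be finite, and fix a polynomial bound on the bit length of
weights.  For each weight vector $u\in\R^{\cX}$, fix a maximizer $h_u\in\cH$
of $\langle u,h\rangle$.  A \emph{Monte Carlo ERM circuit} for $\cH$ is a
random circuit $\mathsf C$ such that
$\Pr\{\mathsf C(u)\ne h_u\}\le\eps^{\omega(1)}$ for every $u$.
\end{definition}

An algorithm that makes polynomially many calls to the oracle
$u\mapsto h_u$ behaves identically when it calls $\mathsf C$, except with
negligible probability.  This follows from a union bound over the queries of
the exact run.

\subsection{Hardness assumptions}

\begin{assumption}[Bipartite planted clique; \citealp{bb}, Conjecture 2.3]
\label{ass:bpc}
Let $N_1$ and $N_2$ be polynomially related, and let $k_1=o(\sqrt{N_1})$ and
$k_2=o(\sqrt{N_2})$.  No polynomial-time test distinguishes, with error
probability tending to zero, a uniformly random binary $N_1\times N_2$
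matrix from one in which a uniformly random $k_1\times k_2$ submatrix has
been set to all ones.
\end{assumption}

We use LWE only through the following consequence.

\begin{fact}[Lockable obfuscation; \citealp{gkw,wz}]\label{fact:lock}
Under LWE, there are randomized polynomial-time algorithms $\Obf$ and $\Sim$
with the following properties.  Let $F$ be a circuit with $t$ output bits,
let $\mathsf{msg}$ be a string, both of size $\mathrm{poly}(t)$, and let
$y\in\{-1,+1\}^t$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item With probability $1-t^{-\omega(1)}$, the program
  $\Obf(F,y,\mathsf{msg})$ returns $\mathsf{msg}$ on all inputs that $F$
  maps to $y$, and $\bot$ on all others.
\item If $(F,\mathsf{msg})$ is sampled efficiently and $y$ is uniform and
  independent of it, then the program is computationally indistinguishable,
  even given $(F,\mathsf{msg})$, from the output of $\Sim$, which receives
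  only the sizes.
\end{enumerate}
\end{fact}

\section{Multicalibration for dynamic programs}\label{sec:upper}

Section~\ref{sec:atoms} splits auditors into atoms, and
Section~\ref{sec:bets} gives the forecasting rule.
Section~\ref{sec:alg} proves an adversarial online guarantee for unions of
atoms (Theorem~\ref{thm:online}), which Section~\ref{sec:batch} turns into a
sample bound.

\subsection{From dynamic programs to atoms}\label{sec:atoms}

One auditor may involve far more than $d$ gates, and the functions at the
leaves may overlap and cancel.  The next lemma removes both difficulties.

\begin{lemma}[Atoms]\label{lem:atoms}
Let a dynamic program with $M$ gates compute a class $\cH$ of VC dimension
at most $d$.  There is a family $\cF$ of at most $(M+1)^2$ subsets of $\cX$
such that, for every $h\in\cH$, the set $\{h=1\}$ is a disjoint union of at
most $4d$ members of $\cF$.  The members that contain a given input can be
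listed in time $\mathrm{poly}(M)$.
\end{lemma}

\begin{proof}
\emph{Labels.}  We use the analogue of reduced costs in shortest paths.  Let
$m_g$ be the pointwise minimum of $\cH_g$.  Since $g$ is reachable from the
output, $\psi+\cH_g\subseteq\cH$ for some function $\psi$.  Hence $h-m_g$
takes values in $\{0,2\}$ for each $h\in\cH_g$.  Label the wire from a union
gate $g$ to a child $g'$ by the set $\{m_{g'}>m_g\}$, and label the wires of
sum gates by $\emptyset$.

A \emph{parse tree} from $g$ unfolds the program from $g$, keeping one child
of each union gate and both children of each sum gate.  If it computes $h$,
then induction shows that $(h-m_g)/2$ is the sum of the indicators of its
labels.  This has two consequences:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the labels in a parse tree are pairwise disjoint;
\item for every $g$ and $x$, some parse tree from $g$ has no label that
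  contains $x$.
\end{enumerate}
For each pair of gates $g,g'$ joined by a directed path, fix one such
\emph{canonical path}, and let $C_{g,g'}$ be the union of its labels.  Let
$\cF$ consist of these sets, the labels of single wires, and the set
$\{m_{\mathrm{out}}=1\}$ for the output gate.  One $(\min,+)$ pass computes
every $m_g(x)$, and so decides membership.

\emph{Few parts can be switched.}  Fix a parse tree of $h\in\cH$.  A
\emph{part} is the subtree at some node, possibly with the subtree at one of
its descendants removed.  The label of a part is the union of the labels of
its wires.  A part is \emph{switchable} if it can be replaced by a part with
a different label, leaving the rest of the parse tree intact.

We claim that there are at most $d$ switchable parts with disjoint sets of
wires.  Let such parts have labels $E_i$ and replacement labels $E_i'$, and
pick $x_i\in E_i\triangle E_i'$.  Any subset of the replacements gives a
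parse tree.  By~(i), $x_i$ lies in no label outside part $i$ in any of these
trees.  Thus the value at $x_i$ changes exactly when part $i$ is replaced,
and $\cH$ shatters the points $x_i$.  This proves the claim.

\emph{Cutting the tree into paths.}  If all labels are empty, then
$h=m_{\mathrm{out}}$ and we are done.  Otherwise, keep only the wires with
nonempty labels and the wires above them.  Each lowest remaining wire has a
nonempty label and leaves a union gate, whose subtree is switchable by~(ii).
These subtrees are disjoint, so the pruned tree has at most $d$ leaves.  Its
branching nodes are sum gates.  Deleting the wires that leave them loses no
nonempty label and leaves at most $2d-1$ downward paths.

\emph{Cutting the paths into atoms.}  Consider a segment of one of these
paths, from gate $g$ to gate $g'$, whose labels have union $E$.  The
subtrees hanging off the segment have empty labels, so $E$ is the label of
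the part between its ends.  If $E\ne C_{g,g'}$, this part is switchable.
Indeed, pick $x\in E\triangle C_{g,g'}$, substitute the canonical path, and
complete its sum gates with parse trees that avoid $x$, using~(ii).  The new
label contains $x$ exactly when $C_{g,g'}$ does.

Walk down each path, and close the current segment as soon as its label
differs from the canonical one.  A closed segment is switchable, so there
are at most $d$ in total.  Its label is the disjoint union of a canonical
set and the label of its last wire.  What remains of each path has a
canonical label.  Together with $\{m_{\mathrm{out}}=1\}$, this writes
$\{h=1\}$ as a disjoint union of at most $2d+(2d-1)+1$ members of $\cF$.
\end{proof}

\subsection{Bets and the root rule}\label{sec:bets}

Forecasts are distributions on the grid $\Lambda=\{0,1/K,\ldots,1\}$.  For
$a\in\R^{\Lambda}$, the root rule of \citet[Lemma~3.4]{oko} defines
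$P=\Root(a)$ as follows.  If $a(0)\le0$, it is the point mass at $0$.
Failing that, if $a(1)\ge0$, it is the point mass at $1$.  Otherwise $a$
changes sign between two adjacent grid values, and $P$ mixes them so that
$\langle P,a\rangle=0$.  In each case the mean $\mu$ of $P$ satisfies
\begin{equation}\label{eq:root}
  (y-\mu)\langle P,a\rangle\le0\qquad\text{for all }y\in[0,1].
\end{equation}

Suppose that in round $t$, after seeing the input $x_t$, each of $N$ bettors
announces a \emph{bet} $a_{i,t}\in\R^{\Lambda}$.  Starting from $w_{i,0}=1$,
we forecast and update by
\begin{equation}\label{eq:update}
  P_t=\Root\Bigl(\sum_iw_{i,t-1}\tanh a_{i,t}\Bigr),\qquad
  w_{i,t}=w_{i,t-1}\bigl(1+r_t\langle P_t,\tanh a_{i,t}\rangle\bigr).
\end{equation}
Here $\tanh$ acts coordinatewise, and $r_t=y_t-\mu_t$ is the difference
between the outcome and the mean of $P_t$.

\begin{lemma}[No bettor gains]\label{lem:bets}
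For all bets, all outcomes in $[0,1]$, and all $i$ and $t$,
\[
  \sum_{s\le t}\sum_vP_s(v)\bigl(r_s\,a_{i,s}(v)-\tfrac12a_{i,s}(v)^2\bigr)
  \le\log N .
\]
\end{lemma}

\begin{proof}
The weights are positive, and by~\eqref{eq:root} their sum never increases.
So $w_{i,t}\le N$.  For $|r|\le1$, convexity gives
$e^{ra}\le\cosh a+r\sinh a$.  Since $\cosh a\le e^{a^2/2}$, it follows that
$1+r\tanh a\ge e^{ra-a^2/2}$.  By Jensen's inequality, the left side of the
lemma is at most $\log w_{i,t}$.
\end{proof}

\subsection{The algorithm and its online guarantee}\label{sec:alg}

Algorithm~\ref{alg:pairs} records biases in \emph{buckets}.  Each grid value
has one open bucket, which is replaced once it has received forecast mass
$B=T/K\ge1$.  Every bucket thus has mass at most $2B$.  At most $K$ buckets
are ever closed, so there are at most $3K$ in all, and we number them in the
order in which they open.

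\begin{algorithm}[t]
\caption{$\textsc{PairBets}(\cF,K,T)$: forecasting against pairs of atoms}
\label{alg:pairs}
\begin{algorithmic}[1]
\State let $\Gamma=\{2^{-i}:0\le i\le\lceil\log_2(2T)\rceil\}$; open a
  bucket for each $v\in\Lambda$; set $z_{f,0}=0\in\R^{3K}$ for $f\in\cF$
\For{$t=1,\ldots,T$}
  \State receive $x_t$, and let $b_t(v)$ be the open bucket of $v$
  \State for each $\eta\in\Gamma$, $f\in\cF$, $b\in[3K]$, and sign, place
    the bet $v\mapsto\pm\eta f(x_t)\one\{b_t(v)=b\}$\label{line:single}
  \State for each $\eta\in\Gamma$ and $f,f'\in\cF$, place the bet
    $v\mapsto\eta f(x_t)\,z_{f',t-1}(b_t(v))$\label{line:pair}
  \State forecast $P_t$, observe $y_t$, and update the weights
    by~\eqref{eq:update}
  \State let $e_t\in\R^{3K}$ put mass $P_t(v)$ on $b_t(v)$; set
    $z_{f,t}=z_{f,t-1}+f(x_t)\,r_t\,e_t$ for $f\in\cF$
  \State replace each open bucket $b$ with $\sum_{s\le t}e_s(b)\ge T/K$ by a
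    new one
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Online guarantee]\label{thm:online}
Let $\cF$ be a finite family of subsets of $\cX$, let $T\ge K\ge1$, and let
$L=\log\bigl(|\Gamma|(6K|\cF|+|\cF|^2)\bigr)$.  For every sequence of inputs
and outcomes, every $k\ge1$, and every disjoint union $A$ of $k$ members of
$\cF$, Algorithm~\ref{alg:pairs} satisfies
\[
  \sum_{v\in\Lambda}\Bigl|\sum_{t=1}^T\one_A(x_t)P_t(v)(y_t-v)\Bigr|
  \le\frac TK+\sqrt{3KT}+6K^{1/4}\sqrt{kLT}.
\]
A round takes time $\mathrm{poly}(|\cF|,K,\log T)$.
\end{theorem}

\begin{proof}
The number of bettors is $e^L$, which gives the running time.

\emph{Single atoms.}  Let $n_{f,b}=\sum_{t\le T}f(x_t)e_t(b)$.  We claim
that, for every $t$,
\begin{equation}\label{eq:single}
  z_{f,t}(b)^2\le4L\,n_{f,b}.
\end{equation}
If $n_{f,b}\le L$, this follows from $|z_{f,t}(b)|\le n_{f,b}$.  Otherwise,
Lemma~\ref{lem:bets} for the bets of line~\ref{line:single} gives
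$|z_{f,t}(b)|\le L/\eta+\eta n_{f,b}/2$, and we take $\eta\in\Gamma$ between
$\sqrt{L/n_{f,b}}$ and twice that value.

\emph{Pairs of atoms.}  Let
$W_{f,f'}=\sum_tr_tf(x_t)\langle e_t,z_{f',t-1}\rangle$.  For every
$\eta\in\Gamma$, Lemma~\ref{lem:bets} for the bets of line~\ref{line:pair},
followed by~\eqref{eq:single}, gives
\[
  W_{f,f'}\le\frac L\eta+\frac\eta2\sum_{t,b}f(x_t)e_t(b)\,z_{f',t-1}(b)^2
  \le\frac L\eta+2\eta L\sum_bn_{f,b}\,n_{f',b}.
\]
Let $S$ be the set of $k$ atoms that form $A$.  Because they are disjoint,
the numbers $\sum_{f\in S}n_{f,b}$ are at most $2B$ each, and their sum over
$b$ is at most $T$.  Hence
\[
  \sum_{f,f'\in S}W_{f,f'}\le\frac{k^2L}\eta+4\eta LBT .
\]
Let $\eta_*=k\sqrt K/(2T)$.  If $\eta_*>1$, the bound of the theorem exceeds
$T$ and holds trivially.  Otherwise some $\eta\in\Gamma$ lies in
$[\eta_*,2\eta_*]$, and the right side above is at most $6kLT/\sqrt K$.

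\emph{Conclusion.}  Let $z=\sum_{f\in S}z_{f,T}$.  Expanding the square
round by round gives
\[
  \|z\|_2^2=\sum_t\one_A(x_t)r_t^2\|e_t\|_2^2+2\sum_{f,f'\in S}W_{f,f'}
  \le T+\frac{12kLT}{\sqrt K}.
\]
Therefore
$\|z\|_1\le\sqrt{3K}\,\|z\|_2\le\sqrt{3KT}+6K^{1/4}\sqrt{kLT}$.  Merging the
buckets of each grid value can only reduce the $\ell_1$ norm.  Finally,
$|v-\mu_t|\le1/K$ on the support of $P_t$, so replacing $r_t$ by $y_t-v$
costs at most $T/K$.
\end{proof}

For $k\le T$, the choice $K\approx\min\{T^{1/3},(T/k)^{2/5}\}$ gives
cumulative error $T^{2/3}+k^{2/5}T^{3/5}$, up to logarithmic factors,
against an adversary.

\subsection{From online to batch multicalibration}\label{sec:batch}

To obtain a deterministic output we quote a rounding result.  It is due to
\citet{nr}; the form for VC classes combines Theorem~6.3 and Lemmas~6.5
and~6.6 of \citet{oko}.

\begin{fact}[Rounding]\label{fact:round}
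Let $\cX$ have a computable total order with measurable intervals.  From
$\wtO((d+K)/\eps^2)$ examples, one can compute in polynomial time a set
$\Lambda_x$ of consecutive grid values for each $x$, such that the following
holds with probability at least $1-\delta$.  Each $f^\star(x)$ lies in the
convex hull of $\Lambda_x$.  Moreover, any efficiently computable $Q$ with
each $Q_x$ supported on $\Lambda_x$ can be rounded in polynomial time to a
deterministic $p$ that satisfies $\MC(p)\le\MC(Q)+\eps+2/K$ with probability
at least $1-\delta$.
\end{fact}

\begin{proposition}[Batch guarantee]\label{prop:batch}
Let $\cF$ be the family of Lemma~\ref{lem:atoms} with $\cX$ added.  Run
Algorithm~\ref{alg:pairs} on $T$ independent examples.  Let $Q_t(x)$ be the
forecast it would make in round $t$ on input $x$, and let
$\overline Q=\frac1T\sum_tQ_t$.  With probability at least $1-2\delta$,
\[
  \MC(\overline Q)\le\frac3K
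  +O\Biggl(\sqrt{\frac{K+d\sqrt K\log(MT/\delta)}{T}}\Biggr).
\]
The same holds if the root rule at $x$ is restricted to a fixed set
$\Lambda_x$ of consecutive grid values whose convex hull contains
$f^\star(x)$.
\end{proposition}

\begin{proof}
Each $h\in\cH$ equals $2\cdot\one_A-\one_{\cX}$, where $A$ is a disjoint
union of at most $4d$ atoms.  So for every $\sigma\in\{-1,+1\}^{\Lambda}$,
the terms
\[
  Z_t=h(X_t)\sum_v\sigma(v)\,Q_t(X_t)(v)\,(Y_t-v)\in[-1,1]
\]
sum to at most three times the bound of Theorem~\ref{thm:online} with
$k=4d$.  Their conditional means given the past sum to
$T\,\E[h(X)\sigma(V)(Y-V)]$, where $V\sim\overline Q_X$.  There are at most
$(|\cF|+1)^{4d}2^{K+1}$ pairs $(h,\sigma)$.  By Azuma's inequality, with
probability at least $1-\delta$, the two sums differ by
$O(\sqrt{T(K+d\log M+\log(1/\delta))})$ for all pairs.  Now
apply~\eqref{eq:signed}.

The restricted root rule uses the endpoints of $\Lambda_x$ in place of $0$
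and $1$, and so satisfies~\eqref{eq:root} for $y=f^\star(x)$.  Then
$\sum_iw_{i,t}$ is a nonnegative supermartingale.  By Ville's inequality, it
stays below $N/\delta$ with probability at least $1-\delta$.  On that event,
Lemma~\ref{lem:bets} and Theorem~\ref{thm:online} hold with $\log(N/\delta)$
in place of $\log N$, and the rest of the proof is unchanged.
\end{proof}

\section{Optimality among polynomial-time learners}\label{sec:lower}

Section~\ref{sec:blocks} relates multicalibration to a quantity that can be
measured without labels.  Section~\ref{sec:reduction} turns a random matrix
into examples, and Section~\ref{sec:mainproof} proves
Theorem~\ref{thm:main}.  From here on, $\eps\to0$ and constants may depend
on $c$ and $\gamma$.  We let $\ell=\lceil\log(1/\eps)\rceil$, and we let $J$
be the largest power of two that is at most $1/(\ell^6\eps)$.

\subsection{Blocks and displacement}\label{sec:blocks}

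The \emph{blocks} are the integers $0\le j<J$, and block $j$ has
\emph{center} $c_j=1/4+j/(2J)$.  The Walsh functions are
$\chi_\alpha(j)=(-1)^{\langle\alpha,j\rangle}$ for $0\le\alpha<J$, where the
inner product is of binary expansions.  Suppose that each input $X$
determines a block $j=j(X)$, and that each $\chi_\alpha(j(X))$ agrees almost
surely with an auditor.  Define
\[
  \Disp(Q)=\E|V-c_j|,\qquad
  \Dep(Q)=\sum_{j',v}\bigl|\E[\one\{j=j',V=v\}(Y-c_j)]\bigr|.
\]

\begin{lemma}[Displacement]\label{lem:blocks}
For every randomized predictor $Q$:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\Disp(Q)\le2\ell\,(\MC(Q)+\Dep(Q))$.
\item Suppose that $|f^\star(X)-c_j|\le1/(8J)$ almost surely, and that
  $\E[h(X)s_j(Y-c_j)]\ge\beta$ for some $h\in\cH$ and signs $s_j$.  Then
  $\Disp(Q)\ge(\beta-\MC(Q))/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $\sgn0=1$, expand the threshold function $j\mapsto\sgn(v-c_j)$ as
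$\sum_\alpha g_\alpha(v)\chi_\alpha(j)$.  Clearly $|g_0|\le1$.  If the
lowest nonzero bit of $\alpha$ has value $2^p$, then the prefix sums of
$\chi_\alpha$ are at most $2^p$ in absolute value, so
$|g_\alpha|\le2^{p+1}/J$.  There are $J/2^{p+1}$ such $\alpha$, and
therefore $\sum_\alpha\sup_v|g_\alpha(v)|\le1+\log_2J\le2\ell$.  We have
\[
  \Disp(Q)=\sum_\alpha\E\bigl[\chi_\alpha(j)\,g_\alpha(V)\,
  \bigl((V-Y)+(Y-c_j)\bigr)\bigr],
\]
and the term for $\alpha$ is at most
$\sup_v|g_\alpha(v)|\,(\MC(Q)+\Dep(Q))$.

(b) Let $\sigma(v)$ be the sign $s_{j'}$ of the center $c_{j'}$ nearest to
$v$.  If $\sigma(V)\ne s_j$, then $|V-c_j|\ge1/(4J)$, which has probability
at most $4J\,\Disp(Q)$.  By~\eqref{eq:signed},
\[
  \MC(Q)\ge\E[h(X)\sigma(V)(f^\star(X)-c_j)]-\Disp(Q)
  \ge\beta-\frac{2}{8J}\cdot4J\,\Disp(Q)-\Disp(Q).\qedhere
\]
\end{proof}

\subsection{The hard distributions}\label{sec:reduction}

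Let $k$ and $m$ be as in Theorem~\ref{thm:main}(b), and let
$m'=m-J\ge k^2$.  For sets $S_1,\ldots,S_k\subseteq[m']$ and a vector
$\lambda\in[-1,1]^J$, the distribution $\cD_{S,\lambda}$ is defined as
follows.  Draw a branch $i$ and a block $j$ uniformly, and let $Y$ be
Bernoulli with mean $c_j$.  Given these, draw independent signs
$w_1,\ldots,w_{m'}$ with
\[
  \E[w_a\mid i,j,Y]=\one\{a\in S_i\}\,\lambda_j\,(Y-c_j).
\]
The remaining $J$ attributes are the values $\chi_\alpha(j)$, and
$X=(i,w)$.  These attributes determine $j$ and are auditors in $\cH_{k,m}$,
so Lemma~\ref{lem:blocks} applies.  Write $\cD_0$ for the distribution with
$\lambda=0$.  Call $(S,\lambda)$ \emph{good} if every $|S_i|\le\ell$, at
least half of the sets $S_i$ are nonempty, and
\[
  \max_j|\lambda_j|\le2\ell^4\eps,\qquad
  \frac1J\sum_j|\lambda_j|\ge\frac{\ell^2\eps}2 .
\]
Let $\Disp_0(Q)$ be the displacement of $Q$ on inputs drawn from $\cD_0$.

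\begin{lemma}[Multicalibration detects the shifts]\label{lem:detect}
If $\MC(Q)\le\eps$ under $\cD_0$, then $\Disp_0(Q)\le2\ell\eps$.  If
$\MC(Q)\le\eps$ under $\cD_{S,\lambda}$ for a good pair, and $\eps$ is
small, then $\Disp_0(Q)\ge8\ell\eps$.
\end{lemma}

\begin{proof}
Under $\cD_0$ we have $f^\star(X)=c_j$, so $\Dep(Q)=0$, and the first claim
is Lemma~\ref{lem:blocks}(a).

For the second, let $\zeta=2\ell^5\eps\le1/(8J)$.  Given $i$, $j$, and
$Y=y$, the density of $(w_a)_{a\le m'}$ with respect to the uniform
distribution is $\Pi_y=\prod_{a\in S_i}(1+\lambda_j(y-c_j)w_a)$.  In the
expansion of this product, the linear term is
$\lambda_j(y-c_j)\sum_{a\in S_i}w_a$, and the higher terms total at most
$e^\zeta-1-\zeta\le\zeta^2$ in absolute value.  The linear terms cancel in
the marginal density $\Pi=c_j\Pi_1+(1-c_j)\Pi_0$, so $|\Pi-1|\le\zeta^2$.
Consequently
\[
  |f^\star(X)-c_j|=c_j(1-c_j)\frac{|\Pi_1-\Pi_0|}{\Pi}
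  \le\frac{\zeta+2\zeta^2}{4(1-\zeta^2)}\le\frac1{8J}.
\]
Let $h\in\cH_{k,m}$ use an attribute from $S_i$ in every branch where $S_i$
is nonempty, and let $s_j=\sgn\lambda_j$.  The other branches contribute
zero, and $c_j(1-c_j)\ge3/16$, so
\[
  \E[h(X)s_j(Y-c_j)]\ge\frac12\cdot\frac3{16}\cdot\frac{\ell^2\eps}2 .
\]
By Lemma~\ref{lem:blocks}(b), the displacement under $\cD_{S,\lambda}$ is
$\Omega(\ell^2\eps)$.  Since $\Pi\le2$, it is at most $2\Disp_0(Q)$, and the
claim follows for large $\ell$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulate}
Let $k_1=\lfloor\sqrt J/\ell\rfloor$, and let $n=o(k\eps^{-5/2}\ell^{-12})$.
There is a randomized polynomial-time map from binary $J\times km'$ matrices
to lists of $n$ examples with the following behavior, up to total variation
distance $o(1)$.  A uniform matrix yields independent examples from $\cD_0$.
A matrix with a planted $k_1\times k$ biclique yields independent examples
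from $\cD_{S,\lambda}$, for a random good pair $(S,\lambda)$.
\end{lemma}

\paragraph{Proof sketch.}
Rows correspond to blocks, and columns to pairs of a branch and an
attribute.  We make the entries Gaussian and rotate each column, which
spreads the signal of the $k_1$ planted rows over all $J$ blocks.  Each
entry is then split into many weakly biased signs, which serve as the
attribute values of different examples.  Appendix~\ref{app:simulate} gives
the details.

\subsection{The main theorem}\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (a).}  Take $K=\lceil6/\eps\rceil$ in
Proposition~\ref{prop:batch}.  The error is at most $\eps$ for some
\[
  T=\wtO\bigl((K+d\sqrt K)/\eps^2\bigr)=\wtO(\eps^{-3}+d\eps^{-5/2}).
\]
By Lemma~\ref{lem:atoms} and Theorem~\ref{thm:online}, training takes
polynomial time.  So does evaluating $\overline Q$ from the stored states of
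the $T$ rounds.  For a deterministic output, compute the sets $\Lambda_x$ of
Fact~\ref{fact:round} from separate examples, train with the restricted root
rule, and round.  This adds $\wtO(\eps^{-3}+d\eps^{-2})$ examples.  In both
cases it remains only to rescale $\eps$ and $\delta$ by constants.

\emph{Part (b).}  Suppose that such a learner exists.  Since $d=O(k\ell)$,
it uses $O(k\eps^{-5/2}\ell^{-13})$ examples.  From one matrix,
Lemma~\ref{lem:simulate} therefore supplies enough examples for
$\lceil\sqrt\ell\rceil$ independent runs.  For the output $Q$ of each run,
estimate $\Disp_0(Q)$ within $\ell\eps$ by evaluating $Q$ on polynomially
many inputs from $\cD_0$, which we can generate ourselves.  Declare the
matrix planted if most of the estimates exceed $5\ell\eps$.

Condition on the distribution of the examples.  By Lemma~\ref{lem:detect},
the runs vote correctly with probability at least $2/3-o(1)$, independently.
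The test thus errs with probability $o(1)$.  The dimensions $J$ and $km'$
are polynomially related, $k_1=o(\sqrt J)$, and $k=o(\sqrt{km'})$.  This
contradicts Assumption~\ref{ass:bpc}.
\end{proof}

\section{General ERM circuits}\label{sec:lwe}

Section~\ref{sec:circuit} constructs the classes of Theorem~\ref{thm:lwe}
and their circuits.  Section~\ref{sec:lweproof} shows that a learner gains
nothing from reading a circuit.  Decreasing $\gamma$ only strengthens the
theorem, so we assume $\gamma\le\min\{1,c-1\}$.

\subsection{The classes and their circuits}\label{sec:circuit}

Let
\[
  t=\lceil\eps^{-\gamma/4}\rceil,\qquad q=t^3,\qquad
  l_0=q+\lceil2q\log(2qJ)\rceil .
\]
Let $\cH_0$ be the class of functions on the blocks that equal a Walsh
function, or its negation, on each part of a partition into at most
$2l_0+2q+1$ intervals.  A dynamic program over the endpoints solves ERM for
$\cH_0$, and $\log|\cH_0|=O(t^3\ell^2)$.

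For $u\in\R^J$, let $u^l$ be $u$ with its $l$ entries of largest absolute
value set to zero.  The \emph{list} of $u$ consists of the vectors $u^l$ for
$0\le l<l_0$, and the vector that equals $\sgn u_j$ at the $q$ largest
entries and zero elsewhere.

\begin{lemma}[Beating the public class]\label{lem:list}
If $h\in\{-1,+1\}^J$ satisfies
$\langle u,h\rangle>\max_{h'\in\cH_0}\langle u,h'\rangle$, then some $u'$ in
the list of $u$ satisfies $\langle u',h\rangle\ge\sqrt q\,\|u'\|_2>0$.
\end{lemma}

The proof, in Appendix~\ref{app:list}, adapts a case analysis of
\citet[Lemma~C.4]{oko}, with $\cH_0$ replacing his random code.

\paragraph{The classes.}
Let $D=\lfloor d/(Ct^3\ell^2)\rfloor$ for a large constant $C$.  The inputs
are the pairs $(i,j)$ of a row $i\in[D]$ and a block $j$.  For signs
$\tau_{ij}$ and $\theta_j$, let $h_i^*(j)=\theta_j\tau_{ij}$.  The class
$\cH_{\tau,\theta}$ consists of the functions whose restriction to each row
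$i$ lies in $\cH_0\cup\{h_i^*\}$.  Its VC dimension is at most
$D\log_2(|\cH_0|+1)\le d$.

\paragraph{The circuits.}
Draw a uniformly random map $\pi$ from the blocks to $[t]$ and a uniform
lock $y\in\{-1,+1\}^t$, and let $\theta_j'=\theta_jy_{\pi(j)}$.  Define
\[
  F(i,u)=\Bigl(\sgn\sum_{j:\pi(j)=p}u_j\,\theta_j'\,\tau_{ij}\Bigr)_{p\in[t]},
  \qquad\mathsf{msg}=(\tau,\theta',\pi).
\]
The circuit $\mathsf C$ contains the program $\Obf(F,y,\mathsf{msg})$ and is
otherwise the same for all classes.  For each row $i$, with weights $u$, it
finds a best member of $\cH_0$ by a fixed rule.  It also runs the program on
$(i,u')$ for each $u'$ in the list of $u$.  If some call returns
$\mathsf{msg}$, the circuit computes $y=F(i,u')$, recovers $\theta$, and
uses $h_i^*$ on that row provided it is strictly better.

\begin{lemma}[Correctness]
The circuit $\mathsf C$ is a Monte Carlo ERM circuit for
$\cH_{\tau,\theta}$.
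\end{lemma}

\begin{proof}
Fix $\tau$, $\theta$, and the weights.  By Fact~\ref{fact:lock}(a), it
suffices to show that the lock opens in every row where $h_i^*$ is strictly
best.  For such a row, take $u'$ from Lemma~\ref{lem:list}; it does not
depend on $\pi$.  We have $F(i,u')=y$ whenever all the sums
$\sum_{j:\pi(j)=p}u_j'h_i^*(j)$ are positive.  Each sum has mean at least
$\sqrt q\,\|u'\|_2/t$.  By Hoeffding's inequality, it is nonpositive with
probability at most $e^{-2q/t^2}=e^{-2t}$.  The total failure probability
$Dte^{-2t}$ is negligible.
\end{proof}

\subsection{The lower bound}\label{sec:lweproof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Draw $\tau$ and $\theta$ uniformly.  Let the input be uniform, and let $Y$
be Bernoulli with mean $c_j+\beta\tau_{ij}$, where
$\beta=\ell^2\eps\le1/(8J)$.  Suppose that a polynomial-time learner
succeeds with $n\le d\eps^{-3+\gamma}$ examples.  Round its predictions down
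to multiples of $\eps$.  This gives a predictor $Q$ with at most $2/\eps$
values, and by~\eqref{eq:signed} it raises the error by at most $\eps$.  Let
\[
  \Corr(Q)=\frac1{DJ}\sum_{j,v}\Bigl|\sum_iQ_{(i,j)}(v)\,\tau_{ij}\Bigr|
  =\frac{\Dep(Q)}\beta .
\]

\emph{The real circuit.}  With probability at least $2/3$ we have
$\MC(Q)\le2\eps$.  Apply Lemma~\ref{lem:blocks}(b) to the auditor with rows
$h_i^*$ and the signs $s_j=\theta_j$, and then apply
Lemma~\ref{lem:blocks}(a).  This gives
$\Dep(Q)\ge(\beta-2\eps)/(4\ell)-2\eps$.  Hence $\Corr(Q)\ge1/(8\ell)$ for
small $\eps$.

\emph{A simulated circuit.}  Now replace the obfuscated program by the
output of $\Sim$.  We keep the time bounds of the learner and treat an
invalid output as a constant predictor.  Then $Q$ depends on $\tau$ only
through the examples.  Given the examples, the signs $\tau_{ij}$ are
independent; let $\bar\tau_{ij}$ be their means.

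Flipping one sign changes the law of the examples by a Kullback--Leibler
divergence of $O(n\beta^2/(DJ))$.  The quantity $\E|\bar\tau_{ij}|$ is the
total variation distance between the laws of the examples given
$\tau_{ij}=1$ and given $\tau_{ij}=-1$.  By convexity and Pinsker's
inequality, it is $O(\beta\sqrt{n/(DJ)})$.  Splitting each $\tau_{ij}$ into
its conditional mean and an independent fluctuation gives
\[
  \E\,\Corr(Q)\le\frac1{DJ}\sum_{i,j}\E|\bar\tau_{ij}|
  +\frac1{DJ}\,\E\sum_{j,v}\Bigl(\sum_iQ_{(i,j)}(v)^2\Bigr)^{1/2}
  \le O\Bigl(\beta\sqrt{\frac n{DJ}}\Bigr)+\sqrt{\frac2{\eps D}},
\]
where the last step is the Cauchy--Schwarz inequality over $v$.  Since
$D=\eps^{-c+3\gamma/4+o(1)}$ and $\gamma\le c-1$, both terms are at most
$\eps^{\gamma/8-o(1)}$.  Thus $\Corr(Q)\le1/(32\ell)$ with probability
$1-o(1)$.

\emph{The distinguisher.}  Because $\theta$ is uniform, the lock $y$ is
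independent of $\mathsf{msg}$, which determines $F$.  Given $\mathsf{msg}$
and a program, one can build the circuit around the program, generate the
examples from $\tau$, and run the learner.  Sampling from $Q$ at each of the
$DJ$ inputs then estimates $\Corr(Q)$ within $1/(32\ell)$ in polynomial
time.  This tells $\Obf$ from $\Sim$ with advantage $2/3-o(1)$, contrary to
Fact~\ref{fact:lock}(b).
\end{proof}

\section{Discussion}\label{sec:discussion}

The cost of each unit of VC dimension depends on what the learner can do
with the class.  It is $\eps^{-2}$ samples with unlimited time,
$\eps^{-5/2}$ in polynomial time given a dynamic program, and $\eps^{-3}$
given an oracle or a general Monte Carlo circuit.  The middle rate comes
from asking the forecasts for more than multicalibration: they also keep the
biases of different atoms from aligning, and this property can be checked
one pair at a time.

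Our lower bounds are conditional, and three questions remain.  First,
Theorem~\ref{thm:main}(b) uses planted bicliques in unbalanced matrices, and
we do not know whether the ordinary planted clique conjecture suffices.
Second, the circuits of Theorem~\ref{thm:lwe} may err on queries that depend
on their random partition.  Does the theorem hold for circuits that are
correct on all inputs at once?  Third, does Theorem~\ref{thm:main}(a) extend
to every class whose ERM is a linear or semidefinite program of polynomial
size?

\appendix

\section{Proof of the simulation lemma}\label{app:simulate}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Index the rows by blocks and the columns by $[k]\times[m']$.  Let $R$ and
$S$ be the sets of planted rows and columns, both empty for a uniform
matrix, and let $S_i=\{a:(i,a)\in S\}$.

\emph{Gaussian entries.}  Let $\mu=1/\ell$, and let $\phi_\mu$ be the
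density of $N(\mu,1)$.  Replace each entry $1$ by a draw from $\phi_\mu$.
Replace each entry $0$ by a draw from the density proportional to
$(2\phi_0-\phi_\mu)_+$; rejection sampling from $\phi_0$ does this with
acceptance probability at least $1/2$.  A fair bit becomes a variable whose
total variation distance from $N(0,1)$ is at most
\[
  \int(\phi_\mu-2\phi_0)_+\le\Pr\{N(\mu,1)>\ell\log2\}=e^{-\Omega(\ell^2)}.
\]
There are $e^{O(\ell)}$ entries.  Up to distance $o(1)$, the entries are
therefore independent Gaussians of unit variance given $(R,S)$, with mean
$\mu$ on $R\times S$ and zero elsewhere.

\emph{Rotation.}  Draw independent uniform signs $\xi_\alpha$, and multiply
on the left by the orthogonal matrix
$(\chi_\alpha(j)\xi_\alpha/\sqrt J)_{j,\alpha}$.  The noise keeps its law.
Each column in $S$ now has mean $\mu\theta$, where
$\theta_j=J^{-1/2}\sum_{\alpha\in R}\chi_\alpha(j)\xi_\alpha$.  Let
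$\rho=\sqrt{k_1/J}$, so that $\frac1J\sum_j\theta_j^2=\rho^2$.  By
Hoeffding's inequality, $\max_j|\theta_j|\le\ell\rho$ except with
probability $2Je^{-\ell^2/2}$.  On this event
$\frac1J\sum_j|\theta_j|\ge\rho/\ell$.

\emph{Splitting into signs.}  Let
$n_0=\lfloor\rho^2/(\ell^8\eps^2)\rfloor$.  Then $n_0=\eps^{-3/2+o(1)}$, and
\[
  Jkn_0=\Theta(k\eps^{-5/2}\ell^{-12}),\qquad
  \ell^3\eps\le\mu\rho/\sqrt{n_0}\le2\ell^3\eps .
\]
Append $n_0-1$ standard Gaussians to each entry, apply an orthogonal matrix
whose first column is constant and positive, and keep only the signs.  Entry
$(j,(i,a))$ yields $n_0$ independent signs with mean
$\one\{a\in S_i\}\lambda_j$.  Here
$\lambda_j=2\Phi(\mu\theta_j/\sqrt{n_0})-1$, and $\Phi$ is the standard
normal distribution function.  Only signs are retained, so working with
polynomially many bits of precision changes their joint law by $o(1)$.

\emph{The pair is good.}  For $|z|\le1$ we have
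$|z|/2\le|2\Phi(z)-1|\le|z|$, which gives both conditions on $\lambda$.  The
set $S$ is a uniform $k$-subset of $[k]\times[m']$.  Hence
$\Pr\{|S_i|\ge\ell\}\le\binom k\ell k^{-\ell}\le1/\ell!$, and
$k/\ell!=o(1)$.  The events $S_i=\emptyset$ have probability at most $1/e$
and are negatively correlated.  By Chebyshev's inequality, at most half of
them occur, except with probability $O(1/k)$.

\emph{Examples.}  To generate an example, draw $(i,j,Y)$ as in
Section~\ref{sec:reduction}.  For each $a\le m'$, let $w_a$ be the next
unused sign of entry $(j,(i,a))$, multiplied by an independent sign with
mean $Y-c_j$.  Append the values $\chi_\alpha(j)$.  With an unlimited supply
of signs, these examples would be independent draws from $\cD_{S,\lambda}$.
Since $n\le Jkn_0/2$ for small $\eps$, the Chernoff bound shows that some
pair $(i,j)$ is drawn more than $n_0$ times with probability at most
$Jke^{-n_0/6}=o(1)$.
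\end{proof}

\section{Proof of the list lemma}\label{app:list}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
Write $u_I$ for the restriction of $u$ to an interval $I$.  By Parseval's
identity, $\langle u_I,\chi_\alpha\rangle^2$ averages to $\|u_I\|_2^2$ over
$\alpha$.  So for every partition into at most $2l_0+2q+1$ intervals,
\begin{equation}\label{eq:partition}
  \langle u,h\rangle>\max_{h'\in\cH_0}\langle u,h'\rangle
  \ge\sum_I\|u_I\|_2 .
\end{equation}
Let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the absolute values of the entries of
$u$, padded with zeros, and let $R_l=\|u^l\|_2$.

\emph{Case 1: $u_{(l+1)}^2\le R_l^2/(2q)$ for some $l<l_0$.}  If $R_l=0$,
then isolating the $l$ largest entries in~\eqref{eq:partition} gives
$\langle u,h\rangle>\|u\|_1$, which is impossible.  So $R_l>0$.  Scan the
blocks in order, and end an interval $I$ as soon as
$\|u^l_I\|_2^2\ge R_l^2/(2q)$.  This gives at most $2q+1$ intervals, each
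with $\|u^l_I\|_2\le R_l/\sqrt q$, and hence
$\sum_I\|u^l_I\|_2\ge\sqrt q\,R_l$.  Isolating the $l$ largest entries adds
at most $2l$ intervals and does not decrease this sum.
Then~\eqref{eq:partition} gives
$\langle u,h\rangle>\|u-u^l\|_1+\sqrt q\,R_l$.  It follows that
$\langle u^l,h\rangle>\sqrt q\,R_l$, and we take $u'=u^l$.

\emph{Case 2: $u_{(l+1)}^2>R_l^2/(2q)$ for all $l<l_0$.}  Then
$R_{l+1}^2\le(1-1/(2q))R_l^2$ for these $l$, and the choice of $l_0$ gives
\[
  \|u^{l_0}\|_1^2\le JR_{l_0}^2\le R_{q-1}^2/(2q)<u_{(q)}^2 .
\]
Isolating the $l_0$ largest entries in~\eqref{eq:partition} gives
$\langle u,h\rangle>\|u\|_1-u_{(q)}$.  So $h$ agrees with the sign of $u$ at
the $q$ largest entries.  The last vector $u'$ of the list then satisfies
$\langle u',h\rangle=q=\sqrt q\,\|u'\|_2$.
\end{proof}

\end{document}
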